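\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Area}{Area}

\begin{document}
\title{Iterated Diffusion Maps on Closed Surfaces Approximate a Fourth-Order Curvature Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The iterated diffusion map (IDM) of Berry and Harlim repeatedly embeds a manifold by its Laplacian eigenfunctions while biasing the metric toward a feature. Its interpretation as a geometric flow treats every embedding as an isometry. In this paper we determine the accumulated effect of the embeddings on a closed surface with a smooth metric, in the large data limit where the eigenfunctions are exact. For diffusion time $t/2$ and feature weight $\gamma t^2$, we prove that the $n$-th metric is within $\mathcal{O}(t)$, in every $C^k$ norm, of the solution at time $\sigma=nt^2$ of
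\[ \partial_\sigma g=\tfrac1{30}(\Delta K-2K^2)\,g+\tfrac2{15}\nabla^2K+\gamma(P-g), \]
on every compact interval before the first singular time. Here $K$ is the Gauss curvature and $P$ is the pullback of the feature metric. The main tool is a stability estimate that lasts for order $t^{-2}$ iterations. We then study the standard diffusion map ($\gamma=0$) with the area held fixed. Round and flat metrics locally attract the flow, whereas every orientable hyperbolic surface is unstable. On a nearly round sphere the approximation is uniform in $n$, and for each sufficiently small $t$ the iterates converge to an exactly round metric.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A diffusion map \cite{CL} produces a new data set from an old one, so it can be applied again. Berry and Harlim \cite{BH} used this observation to identify features. Their iterated diffusion map (IDM) moves the metric a fraction $\tau$ of the way toward the geometry of a feature, embeds the result by a diffusion map, and repeats. Since a rescaled diffusion map is nearly isometric, they interpreted the IDM as a flow driven by the feature alone, and concluded that iterating the standard diffusion map leaves the geometry unchanged. They left open the behavior under many iterations, as well as the attractors and their stability.

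These questions require control of the distortion that accumulates from one embedding to the next. The distortion of a single embedding is well understood \cite{BBG,Por,WZ}. However, the expansion that describes it uses more derivatives of the old metric than it controls of the new one, so it cannot be applied an unbounded number of times.

In this paper we solve the problem for closed surfaces, up to the first singular time of the limiting flow. This setting includes the sphere and the torus of \cite{BH}. Throughout we work with exact eigenfunctions, which corresponds to the limit of large data. Dimension two is special because the first-order distortion found in \cite{BBG} is a multiple of the Einstein tensor, which vanishes on a surface. For diffusion time $t/2$ the first nonzero term is $t^2E(g)$, where
\begin{equation}\label{E}
E(g)=\frac1{30}(\Delta K-2K^2)\,g+\frac2{15}\nabla^2K
\end{equation}
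and $K$ is the Gauss curvature. The embedding and the feature therefore compete when $\tau=\gamma t^2$, and the geometry changes after about $t^{-2}$ iterations. Our main result, Theorem \ref{main}, shows that from any smooth initial metric the $n$-th iterate follows the solution of
\begin{equation}\label{flow}
\partial_\sigma g=E(g)+\gamma(P-g),\qquad \sigma=nt^2,
\end{equation}
with error $\mathcal{O}(t)$ in every $C^k$ norm. Here $P$ is the pullback of the metric on the feature space. The term $\gamma(P-g)$ is the flow of \cite{BH}, and $E(g)$ is the contribution of the embeddings.

For $\gamma=0$ the Hessian in \eqref{E} only reparametrizes the surface. Thus the standard diffusion map generates, up to diffeomorphisms, the conformal flow $\partial_\sigma g=\frac1{30}(\Delta K-2K^2)g$. Without the quadratic term this would be the Calabi flow, which uniformizes closed Riemann surfaces \cite{Chr}. The quadratic term makes the outcome depend on the topology. With the area held fixed, the constant curvature metrics on an orientable surface are locally attracting if and only if the genus is at most one. For a nearly round sphere we can also let $n\to\infty$ at a fixed small $t$, and the iteration itself converges to a round metric. The corresponding statement for tori is false.

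The closest earlier results concern other embeddings. Gigli and Mantegazza \cite{GM} used the heat kernel to construct a curve of metrics tangent to the Ricci flow, and its second-order behavior is studied in \cite{Gang}. These results describe one step. In K\"ahler geometry, Berman \cite{Ber} obtained the K\"ahler--Ricci flow as a limit of Bergman iterations, and Fine \cite{Fine} obtained the Calabi flow as a limit of balancing flows. There the complex structure is fixed and the unknown is a scalar potential. Here the unknown is the full metric, and changes of coordinates are not damped at any frequency. Our proof uses three classical ideas: the high-order approximate solutions of Strang \cite{Str}, the absorption of errors by dissipation in difference schemes \cite{Kre}, and the gauge correction of DeTurck \cite{DeT}.

In Section \ref{background} we write the IDM as a map on metrics and recall the heat kernel expansion. In Section \ref{derivatives} we differentiate this map, derive \eqref{E}, and prove the stability estimate. In Section \ref{surfaces} we prove convergence, study the constant curvature metrics, and give examples. We end with the problems that remain open. Short-time existence for \eqref{flow} is proved in \ref{existence}.

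\section{Background}\label{background}

In this section we fix notation and collect the known results that we use.

\subsection{The Diffusion Map as a Map on Metrics}

Let $\M$ be a closed connected surface with a smooth metric $g$. Let $\Delta\varphi_i=-\lambda_i\varphi_i$, where $0=\lambda_0<\lambda_1\le\cdots$ and the $\varphi_i$ are orthonormal, and let $p_t$ be the heat kernel. The rescaled diffusion map of \cite{BH} at time $t/2$ is $x\mapsto\sqrt{8\pi}\,t\,(e^{-\lambda_it/2}\varphi_i(x))_{i\ge1}$. Its image carries the metric
\begin{equation}\label{T}
T_t(g)=8\pi t^2\sum_{i\ge1}e^{-\lambda_it}\,d\varphi_i\otimes d\varphi_i=8\pi t^2\,d_xd_y\,p_t(x,y)\big|_{y=x}.
\end{equation}
The map $T_t$ commutes with pullback by diffeomorphisms. Hence for every vector field $X$,
\begin{equation}\label{gauge}
DT_t(g)\,\Lie_Xg=\Lie_XT_t(g).
\end{equation}

Given a smooth feature $\mathcal{H}:\M\to\mathcal{N}$, set $P=\mathcal{H}^*g_{\mathcal{N}}$, which may be degenerate. The IDM uses a local kernel \cite{LK} with inverse covariance $(1-\tau)I+\tau D\mathcal{H}^\top D\mathcal{H}$. This kernel represents the metric $(1-\tau)g+\tau P$, so the iteration is
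\begin{equation}\label{idm}
g_{n+1}=F_t(g_n),\qquad F_t(g)=T_t\big((1-\tau)g+\tau P\big),\qquad \tau=\gamma t^2,
\end{equation}
with $\gamma\ge0$ fixed. For the standard diffusion map we also consider the \emph{normalized iteration}, which keeps the area fixed,
\begin{equation}\label{nidm}
g_{n+1}=F_t(g_n),\qquad F_t(g)=\nu_t(g)\,T_t(g),\qquad \nu_t(g)=\Area(g)/\Area(T_t(g)).
\end{equation}
Writing a bar for the average over $\M$, the corresponding \emph{normalized flow} is
\begin{equation}\label{nflow}
\partial_\sigma g=E(g)+\tfrac1{15}\overline{K^2}\,g.
\end{equation}

Below, $\G$ denotes a set of metrics that is compact in the $C^\infty$ topology, and constants are uniform for $g\in\G$ and small $t$. For smooth tensors, $\mathcal{O}(t^N)$ is meant in every $C^k$ norm, and $\mathcal{O}(t^\infty)$ means $\mathcal{O}(t^N)$ for all $N$. We set
\[ \ep=\sqrt t,\qquad \Lambda=(1+\nabla^*\nabla)^{1/2},\qquad \|h\|_s=\|\Lambda^sh\|_{L^2}. \]
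These Sobolev norms depend on $g$ but are uniformly equivalent on $\G$. For even $k\ge0$ the operator $\Lambda^k$ is differential, so changing $g$ by $\mathcal{O}(t^2)$ changes $\|\cdot\|_k$ by a factor $1+\mathcal{O}(t^2)$.

\subsection{Heat Kernels and Their Symbols}\label{heat}

The heat kernel is $\mathcal{O}(t^\infty)$ away from the diagonal, and near the diagonal
\[ p_t(x,y)\sim(4\pi t)^{-1}e^{-d_g(x,y)^2/4t}\sum_{j\ge0}t^ju_j(x,y). \]
Sufficiently long partial sums approximate $p_t$ to any power of $t$ in any $C^k$ norm, uniformly on $\G$. The same holds for $e^{-t\nabla^*\nabla}$ on tensors \cite[Chapter 2]{BGV}. On the diagonal we have \cite{Gil}
\begin{equation}\label{rho}
\rho(x):=4\pi t\,p_t(x,x)\sim1+\tfrac t3K+\tfrac{t^2}{15}(K^2+\Delta K)+\cdots.
\end{equation}
Substituting the expansion in \eqref{T} gives, uniformly on $\G$,
\begin{equation}\label{expansion}
T_t(g)\sim g+\sum_{j\ge1}t^jE_j(g),\qquad E_j=\big(u_j\,g+2\,d_xd_yu_{j-1}\big)\big|_{y=x}.
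\end{equation}
Each $E_j$ is a universal polynomial in the curvature and its covariant derivatives, with $2j$ derivatives of the metric in each term.

We also need the expansion in Fourier variables. Say that a family of operators $B_\ep$ belongs to $\Psi$ if, modulo kernels that are $\mathcal{O}(\ep^\infty)$, it is a finite sum of operators supported in charts of the form $b(x,\ep D,\ep)$, where $D=-i\partial_x$ and
\[ |\partial_x^\alpha\partial_\zeta^\beta\partial_\ep^l\,b(x,\zeta,\ep)|\le C_{\alpha\beta l}\langle\zeta\rangle^{-|\beta|},\qquad \langle\zeta\rangle=(1+|\zeta|^2)^{1/2},\quad 0\le\ep\le1. \]
Its \emph{leading symbol} is $b_0=b|_{\ep=0}$. In a chart, and modulo $\mathcal{O}(s^\infty)$, the expansion above says that
\begin{equation}\label{kernel}
p_s(x,z)=s^{-1}\kappa\big(x,(z-x)/\sqrt s,\sqrt s\big),\qquad e^{s\Delta}=q\big(x,\sqrt sD,\sqrt s\big).
\end{equation}
Here $\kappa$ and $q$ are smooth, and are Schwartz functions of the middle variable. When the last variable is zero they are the Euclidean heat kernel and $e^{-|\zeta|^2}$ for the metric $g(x)$.

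Finally, $S^j$ denotes the usual class of symbols of order $j$. A bounded set in $S^j$ gives uniformly bounded operators $H^{s+j}\to H^s$, and the symbol of a composition is the product of the symbols up to a term of one order lower \cite{Tay}.

\section{Derivatives of the Diffusion Map}\label{derivatives}

To follow many iterations we need to know how $T_t$ responds to a perturbation of the metric. We can afford to lose any fixed power of $t$ over the whole iteration. We cannot afford to lose a derivative, or a constant factor, at each step.

\subsection{A Bound Without Loss of Derivatives}

\begin{lem}\label{holo}
Let $k\ge4$ be an integer. There is $r>0$ such that, for $g\in\G$ and $t\le1$, the map $h\mapsto T_t(g+h)$ extends holomorphically to complex symmetric tensors with $\|h\|_k<r$, with values bounded by $Ct^{-3k}$ in $H^k$. In particular, for $\|h\|_k\le r/2$,
\begin{equation}\label{quadratic}
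\|T_t(g+h)-T_t(g)-DT_t(g)h\|_k\le Ct^{-3k}\|h\|_k^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $J$ be the ratio of the area forms of $g+h$ and $g$, so that $\Delta_{g+h}u=J^{-1}\dv_g(J(g+h)^{-1}du)$. The coefficients are holomorphic functions of $h$ with values in $H^k$, and multiplication by $H^k$ preserves $H^j$ for $0\le j\le k$. Thus $\Delta_{g+h}-\Delta_g:H^{j+2}\to H^j$ is holomorphic, with norm at most $C\|h\|_k$, for $0\le j\le k-1$.

On the contour $\Gamma=\{1+ae^{\pm3\pi i/4}:a\ge0\}$ the resolvents $(z-\Delta_g)^{-1}:H^j\to H^{j+2}$ are uniformly bounded. For small $r$, a Neumann series gives the same bound for $\Delta_{g+h}$. Integrating against $e^{sz}$ shows that $e^{s\Delta_{g+h}}:H^j\to H^{j+2}$ is holomorphic in $h$, with norm at most $C/s$ for $s\le1$. Composing $k$ such operators, $Q=e^{t\Delta_{g+h}/3}$ maps $L^2$ to $H^{k+1}$ with norm at most $Ct^{-k}$.

The inclusion $H^{k+1}\subset L^2$ is trace class. Hence $p_{t/3}$, which is the kernel of $QJ^{-1}$ with respect to the area form of $g$, is holomorphic with norm at most $Ct^{-k}$ in the projective tensor product $L^2\hat\otimes L^2$. Therefore $p_t=(Q\otimes Q)p_{t/3}$ has norm at most $Ct^{-3k}$ in $H^{k+1}\hat\otimes H^{k+1}$. Since $(u,v)\mapsto du\otimes dv$ is bounded from $H^{k+1}\times H^{k+1}$ to $H^k$, the first claim follows. Cauchy's estimate gives \eqref{quadratic}.
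\end{proof}

One consequence is that \eqref{expansion} can be differentiated in $g$. Apply it with remainder $\mathcal{O}(t^{2N+3k})$ at $g$ and at $g+t^{N+3k}h$, subtract, and use \eqref{quadratic}. Since $N$ and $k$ are arbitrary,
\begin{equation}\label{dexpansion}
DT_t(g)h\sim h+\sum_{j\ge1}t^jDE_j(g)h,
\end{equation}
uniformly for $g\in\G$ and $h$ in a bounded subset of $C^\infty$.

\subsection{The Response to Oscillations}

Expansion \eqref{dexpansion} says nothing about perturbations at frequency $1/\ep$. These are governed by the function
\begin{equation}\label{m}
m(r)=\int_0^1\big(1+a(1-a)r\big)e^{-a(1-a)r}\,da=1-\frac{r^2}{60}+\mathcal{O}(r^3).
\end{equation}
Since $(1+x)e^{-x}$ is positive and strictly decreasing on $[0,\infty)$, so is $m$. It follows that
\begin{equation}\label{mbound}
0<m\le1,\qquad 1-m(r)^2\ge c\min(r,1)^2\quad (r\ge0).
\end{equation}
For a covector $\zeta\ne0$ let $\mathcal{Z}_\zeta=\{\zeta\otimes v+v\otimes\zeta:v\in T_x^*\M\}$, which is the range of the symbol of $X\mapsto\Lie_Xg$.

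\begin{thm}\label{symbol}
The operator $A=DT_t(g)$ belongs to $\Psi$, uniformly for $g\in\G$. If $a_0$ is its leading symbol, then the range of $a_0(x,\zeta)-m(|\zeta|^2)I$ is contained in $\mathcal{Z}_\zeta$ for every $\zeta\ne0$.
\end{thm}

\begin{proof}
Let $h^\circ$ be the trace-free part of $h$. On a surface the variation of the Laplacian is $u\mapsto-\dv(h^\circ\nabla u)-\frac12(\tr h)\Delta u$, and the relative variation of the area form is $\frac12\tr h$. Duhamel's formula gives the variation of the heat kernel,
\begin{equation}\label{duhamel}
\dot p_t(x,y)=\int_0^t\!\!\int_\M h^\circ\big(\nabla p_s(x,\cdot),\nabla p_{t-s}(y,\cdot)\big)\,dV\,ds-\frac12\,\partial_t\int_0^t\!\!\int_\M(\tr h)\,p_s(x,\cdot)\,p_{t-s}(y,\cdot)\,dV\,ds .
\end{equation}
Splitting both integrals at $s=t/2$, we obtain $\dot p_t(x,y)=B(x,y)+B(y,x)$ with
\begin{align*}
B(x,y)={}&-\int_0^{t/2}e^{s\Delta}\Big[\dv\big(h^\circ\nabla p_{t-s}(y,\cdot)\big)+\tfrac12(\tr h)\Delta p_{t-s}(y,\cdot)\Big](x)\,ds\\
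&-\tfrac14e^{t\Delta/2}\big[(\tr h)\,p_{t/2}(y,\cdot)\big](x).
\end{align*}
Apply $t^2d_xd_y$ and put $s=at$. The first two terms become integrals over $a\in(0,\frac12)$ of operators of the form
\[ h\mapsto Q_a\big[\kappa_a(y,\cdot)h\big](x)\big|_{y=x}. \]
In the first, $Q_a=\ep^2d\,e^{at\Delta}\dv$ and $\kappa_a$ is contraction with $\ep^4\nabla d_yp_{(1-a)t}$. In the second, $Q_a=\ep\,d\,e^{at\Delta}$ and $\kappa_a$ is built from $\ep^5\Delta d_yp_{(1-a)t}$. The third term is a single operator of this form, with $a=\frac12$ and $\kappa_a$ built from $\ep^3d_yp_{t/2}$.

By \eqref{kernel}, the symbol $q_a$ of $Q_a$ satisfies
\begin{equation}\label{qa}
|\partial_x^\alpha\partial_\zeta^\beta\partial_\ep^l\,q_a|\le C\langle\zeta\rangle^{2-|\beta|}(1+a|\zeta|^2)^{-2}.
\end{equation}
Since $1-a\ge\frac12$, it also gives $\kappa_a(y,z)=\int e^{i\eta\cdot(z-y)/\ep}\hat\kappa_a(y,\eta,\ep)\,d\eta$, where $\hat\kappa_a$ is smooth and is Schwartz in $\eta$, uniformly in $a$. All neglected kernels are $\mathcal{O}(\ep^\infty)$ uniformly in $a$. The operator above therefore has the symbol
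\[ \int q_a(x,\zeta+\eta,\ep)\,\hat\kappa_a(x,\eta,\ep)\,d\eta, \]
which again satisfies \eqref{qa} by Peetre's inequality. Since $\int_0^{1/2}(1+a|\zeta|^2)^{-2}da\le C\langle\zeta\rangle^{-2}$, we conclude that $A\in\Psi$. Setting $\ep=0$ shows that $a_0(x,\cdot)$ is the Fourier multiplier given by \eqref{duhamel} on the Euclidean plane $(T_x\M,g(x))$ at $t=1$.

Comparing leading symbols in \eqref{gauge} shows that $a_0$ is the identity on $\mathcal{Z}_\zeta$. Let $e$ be a unit vector with $\zeta(e)=0$. In dimension two, $\mathcal{Z}_\zeta=\{h:h(e,e)=0\}$, and $g$ spans a complement. It remains to show that $(a_0g)(e,e)=m(|\zeta|^2)$.

On the plane take $h=wg$ with $w(z)=e^{i\xi\cdot z}$, so that $h^\circ=0$. Completing the square,
\[ \int p_{at}(x,z)\,p_{(1-a)t}(z,y)\,w(z)\,dz=p_t(x,y)\,w\big((1-a)x+ay\big)\,e^{-a(1-a)t|\xi|^2}. \]
For $e\perp\xi$ the function $w$ is constant in the direction $e$, and the mixed derivative of $p_t$ in that direction equals $(8\pi t^2)^{-1}$ on the diagonal. With $f(r)=\int_0^1e^{-a(1-a)r}da$, formula \eqref{duhamel} gives
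\begin{equation}\label{wave}
(Ah)(e,e)=-t^2\,\partial_t\big(t^{-1}f(t|\xi|^2)\big)\,w=m(t|\xi|^2)\,w,
\end{equation}
because $m(r)=f(r)-rf'(r)$.
\end{proof}

The function $f$ is the form factor of heat kernel perturbation theory \cite{BV}. We can now identify the flow.

\begin{cor}\label{coefficients}
In \eqref{expansion} we have $E_1=0$, and $E_2$ is the tensor $E$ in \eqref{E}.
\end{cor}

\begin{proof}
On a surface the only possible terms are $E_1=c_0Kg$ and $E_2=(c_1K^2+c_2\Delta K)g+c_3\nabla^2K$, with universal constants. The identity $|\nabla\varphi_i|^2=\frac12\Delta\varphi_i^2+\lambda_i\varphi_i^2$ and \eqref{rho} give
\[ \tr T_t(g)=2\rho-2t\,\partial_t\rho+t\Delta\rho=2+t^2\big(\tfrac15\Delta K-\tfrac2{15}K^2\big)+\mathcal{O}(t^3). \]
Thus $c_0=0$, $c_1=-\frac1{15}$ and $2c_2+c_3=\frac15$. On a flat torus, \eqref{wave} holds up to $\mathcal{O}(t^\infty)$. The variation of $K$ in the direction $wg$ is $\frac12|\xi|^2w$, so $(DE_2(wg))(e,e)=-\frac12c_2|\xi|^4w$. Comparing \eqref{dexpansion} with \eqref{m} gives $c_2=\frac1{30}$, and then $c_3=\frac2{15}$.
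\end{proof}

\subsection{Stability over Many Iterations}

By Theorem \ref{symbol}, oscillations are damped to leading order, apart from changes of coordinates. The error in that statement has size $\ep$, while we can only allow growth by $1+\mathcal{O}(\ep^4)$ per step. The next lemma shows that the damping absorbs the difference. We measure the damping with the operator
\[ \omega=\min(\ep\Lambda,1), \]
and note that $\|\omega^{-i}v\|_k$ is comparable to $\|v\|_k+\ep^{-i}\|v\|_{k-i}$ for $i\ge0$.

\begin{lem}\label{onestep}
For $g\in\G$ there are linear operators $\tilde A$ and $V$ with $DT_t(g)u=\tilde Au+\Lie_{Vu}\,g$ such that, for even $k\ge0$, small $t$, and all symmetric tensors $u,v$,
\begin{align}
\|\tilde Au+v\|_k^2&\le(1+Ct^2)\|u\|_k^2-c\|\omega^2u\|_k^2+C\|\omega^{-2}v\|_k^2,\label{energy}\\
\|Vu\|_{k+1}+t^{-1}\|Vu\|_{k-1}&\le C\|\omega^2u\|_k.\label{Vbound}
\end{align}
\end{lem}

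\begin{proof}
Let $A=DT_t(g)$, $M=m(t\nabla^*\nabla)$ and $LX=\Lie_Xg$. The operator $L^*L$ is elliptic, so $G=(1+L^*L)^{-1}L^*$ has order $-1$. The operator $\Pi=I-LG$ has order zero and does not depend on $t$, and its principal symbol annihilates $\mathcal{Z}_\xi$. Define
\[ V=G(A-M),\qquad R=\Pi(A-M),\qquad \tilde A=M+R, \]
so that $A=\tilde A+LV$. We claim that for every $s$,
\begin{equation}\label{mapping}
\|A-M\|_{H^{s+l}\to H^s}\le C\ep^{l}\quad(0\le l\le4),\qquad \|R\|_{H^{s+l}\to H^s}\le C\ep^{l+1}\quad(0\le l\le3).
\end{equation}

By \eqref{m} and the tensor version of \eqref{kernel}, $M\in\Psi$ with leading symbol $m(|\zeta|^2)I$. Let $b$ be the symbol of $A-M$ in a chart. For each fixed smooth $u$ we have $Au=u+\mathcal{O}(\ep^4)$ by \eqref{dexpansion} and Corollary \ref{coefficients}, and $Mu=u+\mathcal{O}(\ep^4)$ by \eqref{m}. Taking $u$ to be a plane wave near $x$ gives $b(x,\ep\xi,\ep)=\mathcal{O}(\ep^4)$ for each fixed $x$ and $\xi$. Hence $b$ vanishes to order four at $(\zeta,\ep)=(0,0)$.

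Write $b=b_0+\ep b_1$. Then $b_0$ vanishes there to order four and $b_1$ to order three. Using Taylor's formula where $\ep\langle\xi\rangle\le1$, and the definition of $\Psi$ elsewhere, we find that
\[ \ep^{-l}b_0(x,\ep\xi)\quad(0\le l\le4)\qquad\text{and}\qquad \ep^{-l}b_1(x,\ep\xi,\ep)\quad(0\le l\le3) \]
are bounded in $S^l$. This proves the first bound in \eqref{mapping}, and it bounds the contribution of $\ep b_1$ to $R$. By Theorem \ref{symbol} the principal symbol of $\Pi$ annihilates $b_0$. The composition $\Pi\,b_0(x,\ep D)$ therefore gains one order, so its symbol is bounded in $\ep^{l+1}S^l$ for $0\le l\le3$. This proves \eqref{mapping}.

Next, suppose that $\|B\|_{H^{s+l}\to H^s}\le C\ep^l$ for $0\le l\le i+j$. Split $u=u'+u''$ according to the spectral regions $\ep\Lambda\le1$ and $\ep\Lambda>1$. Using $l=j$ and $l=i+j$ on $u'$, and $l=0$ and $l=i$ on $u''$, we get
\[ \|\omega^{-i}Bu\|_k\le C\big(\ep^j\|u'\|_{k+j}+\|u''\|_k\big)\le C\|\omega^ju\|_k . \]
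With $d=\|\omega^2u\|_k$, the bounds \eqref{mapping} thus give
\[ \|\omega^{-2}(A-M)u\|_k\le Cd,\qquad \|\omega^{-1}Ru\|_k\le C\ep d. \]
The first of these implies \eqref{Vbound}.

Finally, $M$ commutes with $\omega$ and $\Lambda$, and \eqref{mbound} gives $\|Mu\|_k^2\le(1+Ct^2)\|u\|_k^2-cd^2$. Expanding the square,
\[ \|\tilde Au+v\|_k^2\le\|Mu\|_k^2+C\ep d\,\|\omega u\|_k+2d\,\|\omega^{-2}v\|_k+C\ep^2d^2+2\|\omega^{-2}v\|_k^2 . \]
For every $\delta>0$, Young's inequality gives
\[ \ep d\,\|\omega u\|_k\le\ep\, d^{3/2}\|u\|_k^{1/2}\le\delta d^2+C_\delta\,\ep^4\|u\|_k^2. \]
Since $\ep^4=t^2$, we obtain \eqref{energy} by absorbing the small multiples of $d^2$.
\end{proof}

\begin{thm}[Stability]\label{stability}
Let $g_0,g_1,\ldots\in\G$ satisfy $g_{n+1}-g_n=\mathcal{O}(t^2)$ uniformly in $n$, and let $h_{n+1}=DT_t(g_n)h_n$. For even $k\ge6$ and small $t$,
\begin{equation}\label{stable}
t\,\|h_n\|_k+\|h_n\|_{k-2}\le Ce^{Cnt^2}\|h_0\|_k ,
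\end{equation}
with $C$ independent of $n$ and $t$. The same holds with $DF_t$ in place of $DT_t$, for either \eqref{idm} or \eqref{nidm}.
\end{thm}

\begin{proof}
Let $\tilde A_n$, $V_n$ and $\omega_n$ be the operators associated with $g_n$. Starting from $u_0=h_0$ and $X_0=0$, define
\begin{gather*}
X_{n+1}=X_n+V_nu_n,\qquad u_{n+1}=\tilde A_nu_n+v_n,\\
v_n=\Lie_{X_n}\big(T_t(g_n)-g_{n+1}\big)+\Lie_{V_nu_n}(g_n-g_{n+1}).
\end{gather*}
By \eqref{gauge} and induction, $h_n=u_n+\Lie_{X_n}g_n$. Using the norms of $g_n$, set
\[ U_n=\|u_n\|_k^2,\qquad d_n=\|\omega_n^2u_n\|_k,\qquad W_n=\sum_{j\le n}e^{(n-j)t^2}d_j^2,\qquad W_{-1}=0. \]
Write $[X]=\|X\|_{k+1}+t^{-1}\|X\|_{k-1}$. By \eqref{Vbound} and the Cauchy--Schwarz inequality,
\begin{equation}\label{Xbound}
[X_n]+[V_nu_n]\le C\sum_{j\le n}d_j\le Ct^{-1}W_n^{1/2}.
\end{equation}
Both tensors differentiated in $v_n$ are $\mathcal{O}(t^2)$, so $\|\omega_n^{-2}v_n\|_k\le CtW_n^{1/2}$. Apply \eqref{energy} and pass from the norm of $g_n$ to that of $g_{n+1}$. This gives
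\[ U_{n+1}\le(1+Ct^2)U_n-c\,d_n^2+Ct^2W_n,\qquad W_n=e^{t^2}W_{n-1}+d_n^2 . \]
For small $t$, the quantity $U_n+\frac c2W_{n-1}$ therefore grows by at most a factor $1+Ct^2$ per step. Together with \eqref{Xbound}, this proves \eqref{stable}.

For \eqref{idm}, apply the result to the metrics $(1-\tau)g_n+\tau P$. For \eqref{nidm} we have
\[ DF_t(g)h=\nu_t\,DT_t(g)h+(D\nu_t\,h)\,T_t(g). \]
Here $\nu_t=1+\mathcal{O}(t^2)$. Also $|D\nu_t\,h|\le Ct^2\|h\|_4$, since \eqref{m} and \eqref{mapping} give $\|DT_t(g)h-h\|_0\le Ct^2\|h\|_4$. Treat the second term as a source. The tensors $T_t(g_j)$ are bounded in $H^{k+2}$, so by \eqref{stable} with $k+2$ in place of $k$, the source at step $j$ contributes at most $Ct^2e^{C(n-j)t^2}\|h_j\|_4$ to $\|h_n\|_k$. The discrete Gronwall inequality completes the proof.
\end{proof}

\section{The Iterated Diffusion Map on Surfaces}\label{surfaces}

We now apply the tools of Section \ref{derivatives} to the nonlinear iteration.

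\subsection{IDM as a Fourth-Order Geometric Flow}

\begin{thm}\label{main}
Let $g_0$ be a smooth metric on a closed surface, let $P$ be a smooth positive semidefinite symmetric tensor, and let $\gamma\ge0$. Then \eqref{flow} has a unique smooth solution $g(\sigma)$ with $g(0)=g_0$ on a maximal interval $[0,\sigma_*)$, where $\sigma_*>0$. For every $S<\sigma_*$ and every $k$ there are $C,t_0>0$ such that the iterates \eqref{idm} satisfy
\begin{equation}\label{rate}
\|g_n-g(nt^2)\|_k\le Ct\qquad\text{for }0<t\le t_0\text{ and }nt^2\le S.
\end{equation}
This remains true if each diffusion map keeps only the eigenfunctions with $\lambda_i\le a\,t^{-1}\log(1/t)$, for a sufficiently large $a=a(k)$. The same statements hold for the normalized iteration \eqref{nidm} and the normalized flow \eqref{nflow}.
\end{thm}

\begin{proof}
Short-time existence is proved in \ref{existence}. We prove \eqref{rate} for any smooth solution on $[0,S]$. Uniqueness then follows, since the iterates do not depend on the solution. We may assume that $k\ge6$ is even.

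Let $\mathcal{E}$ denote the right side of the flow. By \eqref{expansion} and Corollary \ref{coefficients},
\begin{equation}\label{Fexp}
F_t(g)\sim g+t^2\mathcal{E}(g)+\sum_{j\ge3}t^j\mathcal{E}_j(g).
\end{equation}
The $\mathcal{E}_j$ are smooth differential expressions in $g$, which in the normalized case also involve integrals of such expressions. By \eqref{dexpansion}, this expansion can be differentiated in $g$.

First we solve the linearized equation
\begin{equation}\label{linear}
\partial_\sigma h=D\mathcal{E}(g(\sigma))h+f,\qquad h(0)=0,
\end{equation}
for a given smooth $f$. Set $h_0=0$ and $h_{n+1}=DF_t(g(nt^2))h_n+t^2f(nt^2)$. By the bound on $\|h_n\|_{k-2}$ in \eqref{stable}, applied for all $k$, the $h_n$ are bounded in every Sobolev norm as $t\to0$. Hence
\[ t^{-2}(h_{n+1}-h_n)=D\mathcal{E}(g(nt^2))h_n+f(nt^2)+\mathcal{O}(t). \]
By the Arzel\`a--Ascoli theorem, a subsequence of the piecewise linear interpolants converges to a smooth solution of \eqref{linear}.

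Next we construct an approximate trajectory $\tilde g(\sigma)\sim\sum_{j\ge0}t^jg^{(j)}(\sigma)$ with $g^{(0)}=g$. By \eqref{Fexp}, the coefficient of $t^{j+2}$ in $\tilde g(\sigma+t^2)-F_t(\tilde g(\sigma))$ vanishes when
\begin{equation}\label{hierarchy}
\partial_\sigma g^{(j)}=D\mathcal{E}(g)g^{(j)}+f_j\big(g^{(0)},\ldots,g^{(j-1)}\big),\qquad j\ge1,
\end{equation}
where $f_j$ depends smoothly on the earlier coefficients and their derivatives in space and time. We solve these equations successively with $g^{(j)}(0)=0$ and take a Borel sum. The metrics $\tilde g_n=\tilde g(nt^2)$ lie in a compact set $\G$, and
\[ \tilde g_0=g_0,\qquad \tilde g_n=g(nt^2)+\mathcal{O}(t),\qquad \tilde g_{n+1}=F_t(\tilde g_n)+\mathcal{O}(t^\infty). \]

Finally, let $h_n=g_n-\tilde g_n$, and suppose that $\|h_j\|_k\le t^{3k+4}$ for $j<n$. By \eqref{quadratic},
\[ h_{j+1}=DF_t(\tilde g_j)h_j+q_j,\qquad \|q_j\|_k\le Ct^{-3k}\|h_j\|_k^2+\mathcal{O}(t^\infty)\le Ct^{3k+8}. \]
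In the normalized case we also use that $DT_t$ is uniformly bounded on $H^k$. Theorem \ref{stability} gives
\begin{equation}\label{closing}
\|h_n\|_k\le Ct^{-1}\sum_{j<n}e^{C(n-j)t^2}\|q_j\|_k\le Ce^{CS}\,t^{-3}\max_{j<n}\|q_j\|_k .
\end{equation}
For small $t$ this is at most $t^{3k+4}$, which closes the induction and proves \eqref{rate}.

The induction tolerates an additional error of size $t^{3k+8}$ in $H^k$ at each step. For the metrics that occur, the proof of Lemma \ref{holo} gives $\|\varphi_i\|_{k+1}\le Ct^{-k}e^{\lambda_it/3}$ and $\sum_ie^{-\lambda_it/6}\le Ct^{-k}$. The terms discarded from \eqref{T} therefore have total norm at most $Ct^{a/6-3k}$, and $a=36k+54$ suffices.
\end{proof}

By Weyl's law, $\mathcal{O}(t^{-1}\log(1/t))$ diffusion coordinates are enough at each step.

For the unnormalized flow the restriction $S<\sigma_*$ is not vacuous. When $\gamma=0$, the Gauss--Bonnet theorem gives
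\[ \frac{d}{d\sigma}\Area=-\frac1{15}\int_\M K^2\,dV\le-\frac{4\pi^2\chi(\M)^2}{15\Area}. \]
Thus $\sigma_*\le15\Area(g_0)^2/(8\pi^2\chi(\M)^2)$ whenever the Euler characteristic $\chi(\M)$ is nonzero.

\subsection{Surfaces of Constant Curvature}

We turn to the normalized flow, for which every constant curvature metric is an equilibrium. By uniformization, any initial metric has the form $e^{w_0}g_*$, where $g_*$ has constant curvature $K_*$. Let $\hat g=e^wg_*$, where $w$ solves the scalar parabolic equation
\begin{equation}\label{scalar}
\partial_\sigma w=N(w):=\tfrac1{30}\big(\Delta K-2K^2+2\overline{K^2}\big),
\end{equation}
with all quantities computed in $\hat g$. Let $\psi_\sigma$ be the flow of the vector field $Y(w)=\frac1{15}\nabla K$. Since $\Lie_Y\hat g=\frac2{15}\nabla^2K$, the solution of \eqref{nflow} is $g=\psi_\sigma^*\hat g$.

\begin{thm}\label{equilibria}
Let $g_*$ have constant curvature $K_*$ and first nonzero eigenvalue $\lambda_1$.
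\begin{enumerate}
\item[(a)] Suppose that $\lambda_1+4K_*>0$, which holds whenever $K_*\ge0$. If $w_0$ is smooth and sufficiently small in $H^6$, then the normalized flow from $e^{w_0}g_*$ exists for all time and converges exponentially, in every $C^k$ norm, to a constant curvature metric.
\item[(b)] Suppose that $\lambda_1+4K_*<0$, which holds on every orientable hyperbolic surface. Then there is $\delta>0$ such that every $C^\infty$ neighborhood of $g_*$ contains a metric from which the normalized flow reaches $\max K-\min K>\delta$. From the same metric, so does the normalized iteration for all sufficiently small $t$.
\end{enumerate}
\end{thm}

\begin{proof}
The variation of $K$ in the direction $wg_*$ is $-\frac12\Delta w-K_*w$. Hence $DN(0)$ is self-adjoint, vanishes on constants, and acts on an eigenfunction with eigenvalue $\lambda>0$ as multiplication by
\begin{equation}\label{spectrum}
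-\tfrac1{60}(\lambda+4K_*)(\lambda-2K_*).
\end{equation}

In case (a) these numbers are negative, except for the first spherical harmonics on $S^2$. The kernel of $DN(0)$ is therefore the tangent space to the manifold of constant curvature metrics in the conformal class, which is generated by scalings and, on $S^2$, by M\"obius transformations. We use the generalized principle of linearized stability for quasilinear parabolic equations \cite[Theorem 2.1]{PSZ}. It states that if the kernel is the tangent space to a manifold of equilibria, zero is a semisimple eigenvalue, and the remaining spectrum has negative real part, then nearby solutions are global and converge exponentially to points of that manifold. We apply it with base space $H^2$, domain $H^6$, and time exponent greater than $4$. Parabolic regularity bounds every $C^k$ norm of $w$, and interpolation gives exponential convergence in all of them at a common rate. Then $Y(w)$ decays exponentially, so $\psi_\sigma$ converges as well.

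In case (b), \eqref{spectrum} is positive at $\lambda_1$. The linearization is sectorial with discrete spectrum, so the principle of linearized instability \cite[Theorem 9.1.3]{Lun} provides a nonzero solution of \eqref{scalar} on $(-\infty,0]$ that tends to zero as $\sigma\to-\infty$. By parabolic regularity it does so in $C^\infty$. This solution is not stationary, so $\max K-\min K>\delta$ at some time, for some $\delta>0$. Its values at very negative times are the required initial metrics. The statement about the iteration follows from Theorem \ref{main}.

It remains to check that $\lambda_1<4$ on an orientable surface of genus $p\ge2$ with $K_*=-1$. The Yang--Yau inequality \cite{YY}, in the form $\lambda_1\Area\le8\pi\lfloor(p+3)/2\rfloor$ given in \cite{EI}, yields $\lambda_1\le3$ for $p\ge3$, since the area is $4\pi(p-1)$. For $p=2$ it is proved in \cite{KMP} that $\lambda_1<3.84$.
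\end{proof}

\subsection{Infinitely Many Iterations on the Sphere}

Theorems \ref{main} and \ref{equilibria} describe the limit $t\to0$ followed by $\sigma\to\infty$. In an algorithm, $t$ is fixed first. On the sphere the two limits can be exchanged.

\begin{thm}\label{sphere}
Let $g_0$ be a smooth metric on $S^2$ that satisfies the smallness assumption of Theorem \ref{equilibria}(a), or whose normalized flow $g(\sigma)$ satisfies it at some later time. For every $k$ there are $C,t_0>0$ such that, for $0<t\le t_0$, the normalized iterates \eqref{nidm} converge in $H^k$ to a round metric as $n\to\infty$, and
\[ \sup_{n\ge0}\|g_n-g(nt^2)\|_k\le Ct. \]
\end{thm}

\begin{proof}
By scaling we take the area to be $4\pi$, and we let $k\ge6$ be even. Every round metric is fixed by $F_t$, by symmetry. We first show that round metrics attract a neighborhood whose radius is a power of $t$, and then that the iterates enter this neighborhood.

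\emph{Step 1: the linearization at the unit sphere $g_*$.} There are no holomorphic quadratic differentials on $S^2$, so every symmetric tensor has the form $wg_*+\Lie_Xg_*$. Moreover, $wg_*$ is a Lie derivative exactly when $w$ is a spherical harmonic of degree one. Let $\mathcal{V}$ be the $L^2$-orthogonal complement of $g_*$ and the Lie derivatives. As a representation of the rotation group, $\mathcal{V}$ then consists of one copy $\mathcal{V}_l$ of the harmonics of each degree $l\ge2$. Let $B$ be the compression of $DF_t(g_*)$ to $\mathcal{V}$. It acts on $\mathcal{V}_l$ as a scalar $b_l$.

For $v\in\mathcal{V}_l$ we have $b_l\|v\|_0^2=\nu_t\langle\tilde Av,v\rangle$, so \eqref{energy} gives
\[ b_l^2\le1+Ct^2-c\,\|\omega^2v\|_0^2/\|v\|_0^2. \]
The operator $\Lambda$ commutes with rotations and has discrete spectrum, so its minimum on the tensors of degree $l$ tends to infinity with $l$. Hence $|b_l|\le1-t^2$ for all $l$ above a fixed $l_0$ and all small $t$. For $2\le l\le l_0$, we have by \eqref{dexpansion} and \eqref{spectrum}
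\[ b_l=1-\tfrac{t^2}{60}(\lambda+4)(\lambda-2)+\mathcal{O}(t^3),\qquad \lambda=l(l+1)\ge6. \]
Therefore $\|B\|\le1-t^2/2$ on $H^k$.

\emph{Step 2: local attraction.} Let $z=(X,\alpha)$, where $X\in H^{k+1}$ is orthogonal to the Killing fields and $\alpha\in\mathbb{R}$, and let $v\in\mathcal{V}\cap H^k$. By the inverse function theorem,
\[ (z,v)\mapsto(1+\alpha)(\exp X)^*g_*+v \]
is a smooth chart of the $H^k$ metrics near $g_*$, independent of $t$. Here $\exp X$ is the map $x\mapsto\exp_xX(x)$. In this chart $F_t(z,0)=(z,0)$. By Lemma \ref{holo} there is $p$ such that the first two derivatives of $F_t$ are bounded by $t^{-p}$ on the ball of radius $t^{p}$. Thus $(z',v')=F_t(z,v)$ satisfies
\[ \|v'-Bv\|\le Ct^{-p}(\|z\|+\|v\|)\|v\|,\qquad \|z'-z\|\le Ct^{-p}\|v\|. \]
On the ball of radius $t^{p+3}$ this gives $\|v'\|\le(1-t^2/4)\|v\|$. An orbit starting within $Ct^{2p+6}$ of $g_*$ therefore has a total drift in $z$ of at most $Ct^{p+4}$. It stays in that ball and converges to a point $(z,0)$, which is a round metric.

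\emph{Step 3: the linearized flow for all time.} Write $g=\psi_\sigma^*\hat g$ as above. Fix $\beta\in(0,\frac23)$ such that $w$ and $\psi_\sigma$ converge at rate $e^{-\beta\sigma}$ in every $C^k$ norm. Call a family \emph{decaying} if it is $\mathcal{O}(e^{-\beta\sigma})$ together with all its derivatives in space and time. Let $g_\infty$ be the round limit of $g(\sigma)$.

We claim that, for any smooth initial value and any decaying $f$, the equation $\partial_\sigma h=D\mathcal{E}(g)h+f$ has a solution that differs from some $\alpha g_\infty+\Lie_{X_\infty}g_\infty$ by a decaying family. To see this, decompose $f=\psi_\sigma^*(f_0\hat g+\Lie_Z\hat g)$ with $f_0$ and $Z$ decaying. This is possible because the trace-free part of $\Lie_Z\hat g$ is $e^w$ times that of $\Lie_Zg_*$, so $Z$ is obtained from a fixed right inverse. Decompose the initial value similarly. Differentiating the identity $\mathcal{E}(\hat g)=N(w)\hat g+\Lie_{Y(w)}\hat g$, and using that $\mathcal{E}$ commutes with diffeomorphisms, shows that $h=\psi_\sigma^*(w'\hat g)+\Lie_Xg$ is a solution provided that
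\[ \partial_\sigma w'=DN(w)w'+f_0,\qquad \partial_\sigma X=\psi_\sigma^*\big(Z+DY(w)w'\big). \]

The operator $DN(w)$ converges exponentially to the self-adjoint operator $DN(w_\infty)$. By \eqref{spectrum}, the kernel of this limit consists of the harmonics of degrees zero and one, and its other eigenvalues are at most $-\frac23$. For large $\sigma$ the parabolic energy estimate gives $\partial_\sigma\|w'\|_s^2\le Ce^{-\beta\sigma}(1+\|w'\|_s^2)$, so $w'$ is bounded in every $H^s$. We may then regard $(DN(w)-DN(w_\infty))w'$ as a decaying source, and $w'$ converges at rate $\beta$ to an element of the kernel. Since $DY(w_\infty)$ vanishes on the kernel, $X$ converges at the same rate. This proves the claim.

\emph{Step 4: entering the neighborhood.} We show by induction on $j$ that the coefficients in \eqref{hierarchy} can be chosen on $[0,\infty)$ so that the following holds. There is a smooth family of round metrics $r_t\sim\sum_it^ir^{(i)}$, obtained from $g_\infty$ by scalings and diffeomorphisms, such that $g^{(i)}-r^{(i)}$ is decaying for $i\le j$.

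For $j=0$ take $r_t=g_\infty$. Assume the statement for $j-1$. Since $F_t(r_t)=r_t$, the $r^{(i)}$ form a stationary solution of \eqref{hierarchy}. The equation for $g^{(j)}-r^{(j)}$ thus has a decaying source, and Step 3 gives a solution with limit $\alpha g_\infty+\Lie_{X_\infty}g_\infty$. Replacing $r_t$ by $(1+\alpha t^j)(\exp t^jX_\infty)^*r_t$ completes the induction.

In particular, all the $g^{(j)}$ are bounded with all their derivatives. The Borel sum $\tilde g$ in the proof of Theorem \ref{main} can therefore be formed uniformly on $[0,\infty)$, and the constant $C$ in \eqref{closing} does not depend on $S$. Put $q=2p+6$ and $S=\beta^{-1}q\log(1/t)$. Then $e^{CS}$ is a fixed negative power of $t$, while the residual of $\tilde g$ is $\mathcal{O}(t^\infty)$. Running the induction in Theorem \ref{main} with a higher power of $t$ in place of $t^{3k+4}$ gives $\|g_n-\tilde g_n\|_k\le t^q$ for $nt^2\le S$.

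At the last such $n$, the metric $g_n$ is within $Ct^q$ of the round metric $r_t$ constructed for $j=q$. Since $g_n$ has area $4\pi$, the radius of $r_t$ is $1+\mathcal{O}(t^q)$. We pull back by a diffeomorphism that is bounded in $C^\infty$ uniformly in $t$, and apply Step 2. The later iterates converge to a round metric and stay within $Ct$ of $g_\infty$, as does the flow.
\end{proof}

\subsection{Examples}

First let $g_*$ be the unit sphere, and take the feature to be the identity, so that $P=g_*$. If the embeddings were isometries, $g_*$ would be a fixed point of the IDM. Along $g=\alpha g_*$, the flow \eqref{flow} reads
\[ \alpha'=-\frac1{15\alpha}+\gamma(1-\alpha). \]
This equation has a positive equilibrium if and only if $\gamma\ge\frac4{15}$. For a smaller feature weight the flow shrinks the sphere to a point in finite time, even when it starts at the feature geometry.

The same example shows that the rate in \eqref{rate} is sharp. The heat trace of $g_*$ is $Z(t)\sim t^{-1}+\frac13+\frac t{15}+\frac{4t^2}{315}+\cdots$, and $T_t(g_*)=-t^2Z'(t)g_*$. For $\gamma=0$ the iteration is therefore
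\[ \alpha_{n+1}=\alpha_n-\frac{t^2}{15\alpha_n}-\frac{8t^3}{315\alpha_n^2}+\mathcal{O}(t^4), \]
and the cubic term makes $g^{(1)}$ nonzero.

Finally, consider a flat rectangular torus with sides $\ell_1<\ell_2$, which is stationary for the normalized flow. Let $\theta(s)=\sum_{j\in\mathbb{Z}}e^{-\pi j^2s}$ and $\vartheta(s)=1+2s\theta'(s)/\theta(s)$. By the method of images, $T_t$ produces another rectangular torus and multiplies $(\ell_1/\ell_2)^2$ by
\[ \vartheta\big(\ell_1^2/4\pi t\big)\big/\vartheta\big(\ell_2^2/4\pi t\big). \]
The function $\vartheta$ is positive and strictly increasing \cite{FS}. Under the normalized iteration the ratio $\ell_1/\ell_2$ thus decreases, and it has no fixed point in $(0,1)$. It tends to zero for every fixed $t$, so Theorem \ref{sphere} does not extend to the torus.

\section{Conclusion}

On a closed surface, the small distortions of successive diffusion maps add up to a fourth-order parabolic flow. With feature weight $\gamma t^2$, the IDM approximates this flow, together with the feature term of \cite{BH}, in every $C^k$ norm until the first singular time. The iteration is stable because the multiplier \eqref{m} lies strictly between zero and one at every nonzero frequency. Even without a feature the geometry changes: nearly round spheres become round, and orientable hyperbolic metrics are unstable.

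Several problems remain. Our results on attractors are local, and we do not know whether the normalized flow converges from every metric on the sphere, or what singularities it can form. We have not treated surfaces with boundary, such as the annulus of \cite{BH}, where Neumann eigenfunctions distort the metric by order one near the boundary. Finally, we have assumed exact eigenfunctions. The proof of Theorem \ref{main} tolerates errors that are polynomially small in $t$ in a fixed Sobolev norm, but we have not shown that graph Laplacians built from finite samples attain this accuracy.

\appendix

\section{Short-Time Existence for the Flow}\label{existence}

The feature term in \eqref{flow} is not invariant under diffeomorphisms, so DeTurck's argument must carry $P$ along with the metric. Let $\mathring\nabla$ be the connection of $g_0$, and use the Sobolev norms of $g_0$. Define
\[ U^c=g^{ab}(\Gamma^c_{ab}-\mathring\Gamma^c_{ab}),\qquad W=-\tfrac1{60}\Delta U-\tfrac1{15}\nabla K. \]
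DeTurck's identity \cite{DeT} states that $-2Kg+\Lie_Ug=g^{ab}\mathring\nabla_a\mathring\nabla_bg$ up to terms of first order. Applying $-\frac1{60}\Delta$ and commuting derivatives gives
\[ E(g)+\Lie_Wg=-\tfrac1{60}\,g^{ab}g^{cd}\mathring\nabla_a\mathring\nabla_b\mathring\nabla_c\mathring\nabla_d\,g+f(x,g,\ldots,\mathring\nabla^3g), \]
with $f$ smooth. Consider the system
\begin{equation}\label{system}
\partial_\sigma g=E(g)+\Lie_Wg+\gamma(\hat P-g),\qquad \partial_\sigma\hat P=\Lie_W\hat P,\qquad (g,\hat P)(0)=(g_0,P).
\end{equation}

Let $k\ge4$ be even and suppose that $g\ge g_0/2$. In what follows the constants depend on $k$, $\|g\|_{C^4}$ and $\|\hat P\|_{C^1}$. Apply $\Lambda^k$ to the first equation and pair it with $\Lambda^{k+4}g$. The inequalities of G\aa rding and Moser \cite{Tay} give
\[ \partial_\sigma\|g\|_{k+2}^2\le-c\|g\|_{k+4}^2+C\big(1+\|g\|_{k+3}+\|\hat P\|_k\big)\|g\|_{k+4}. \]
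In the second equation we integrate the transport term by parts. Since $W$ has order three in $g$, Moser's inequality gives
\[ \partial_\sigma\|\hat P\|_k^2\le C\|\hat P\|_k^2+C\|W\|_{k+1}\|\hat P\|_k\le C\big(1+\|\hat P\|_k+\|g\|_{k+4}\big)\|\hat P\|_k . \]
Adding these and using $\|g\|_{k+3}^2\le\|g\|_{k+2}\|g\|_{k+4}$, we obtain
\begin{equation}\label{apriori}
\partial_\sigma\big(\|g\|_{k+2}^2+\|\hat P\|_k^2\big)\le C\big(1+\|g\|_{k+2}^2+\|\hat P\|_k^2\big).
\end{equation}

The same inequality holds for the Galerkin approximations of \eqref{system} defined by the spectral projections of $\Lambda$. For $k=4$, the quantity in \eqref{apriori} controls $\|g\|_{C^4}$, $\|\hat P\|_{C^1}$ and $\|\partial_\sigma g\|_{C^0}$. The approximations therefore exist, stay bounded, and satisfy $g\ge g_0/2$ on a common time interval. On that interval \eqref{apriori} bounds every higher norm, so a subsequence converges to a smooth solution of \eqref{system}.

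Let $\phi_\sigma$ be the flow of $-W$. Then $\phi_\sigma^*\hat P=P$, and $\phi_\sigma^*g$ solves \eqref{flow}. Since $E(\alpha g)=\alpha^{-1}E(g)$ for constant $\alpha>0$, a solution of \eqref{nflow} is obtained from the solution with $\gamma=0$ by rescaling it to constant area and reparametrizing time.

\end{document}
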